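# Exact conditions on the inner splitting for the convergence of two-stage iterative methods with regular outer splittings

Claude

*Autonomous unpublished manuscript*

**Summary.** A theorem of Lanzkron, Rose and Szyld states that a two-stage method with a convergent regular composite outer splitting converges for any number of inner iterations if the inner splitting is weak regular. We replace weak regularity by an entrywise resolvent inequality on the unit circle. For a convergent inner iteration, this inequality is necessary and sufficient for convergence under all such outer splittings, when any number of copies of the inner block may be coupled. When it fails, we find the sharp bound on the outer spectral radius below which convergence persists. We also give a necessary and sufficient condition for the chaotic version of the method with possibly unbounded delays, and a sufficient condition, weaker than weak regularity, for nested methods and for monotonicity. The new conditions admit over-relaxation. For consistently ordered five-point blocks with constant coefficients, a positive zero-order term, and periodic or Neumann boundary conditions, inner SOR gives convergence for every number of sweeps and every such outer splitting exactly when its parameter does not exceed Young's optimal value.

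*Subject classifications:* AMS(MOS): 65F10; CR: G1.3.

## 1 Introduction

Let

$$Ax=b \tag{1}$$

be a real nonsingular linear system. A composite splitting $A=M-N_1-N_2$ defines the outer iteration $Mx_{k+1}=b+N_1x_k+N_2x_{k+1}$. With $M$ block diagonal, this form includes block Jacobi and block Gauss-Seidel. In a two-stage method, the solution with $M$ is replaced by $p$ steps of an inner iteration, started at $x_k$ and based on a splitting $M=F-G$. With $H=F^{-1}G$, the result is

$$x_{k+1}=H^px_k+\sum_{l=0}^{p-1}H^lF^{-1}\,(b+N_1x_k+N_2x_{k+1}). \tag{2}$$

For $N_2=0$, Nichols [10] proved that (2) converges for large $p$ when both splittings are convergent. Lanzkron, Rose and Szyld [9, Theorem 4.2 and Corollary 4.3] obtained convergence for *every* $p$ when the outer splitting is a convergent regular composite splitting and the inner one is weak regular. They also treated nested methods and varying numbers of inner iterations.

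Frommer and Szyld [6] proved convergence for arbitrary sequences of inner iteration counts, with inner splittings that are weak regular of the first type, and gave an analogue for H-splittings. Asynchronous versions appear in [1, 7]. Shekhar, Mishra and Mishra [12] considered general cones and, under a commutativity assumption, weak regular splittings of the second type. A separate theory is available for Hermitian positive definite $A$; see, e.g., [3]. The conditions in these results are sufficient ones.

Here we determine exactly which inner splittings can be used in the theorem of [9]. Let $M^{-1}\ge0$, and consider all convergent regular composite splittings whose block diagonal consists of copies of $M$. We show in Theorem 3.2 that $p$ inner iterations give convergence for all of them if and only if $\rho(H)<1$ and

$$\left|(I-zH^p)^{-1}(I-H^p)M^{-1}\right|\le M^{-1}\qquad\text{for all } |z|=1. \tag{3}$$

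Absolute values and inequalities are entrywise. Condition (3) can hold for every $p$ even when $F^{-1}$ has a negative entry. The result follows from Theorem 3.1, which applies to every convergent inner splitting: if the right side of (3) has to be multiplied by $\gamma$, then $1/\gamma$ is the sharp threshold for the outer spectral radius.

Inequalities like (3) are used in control theory, where Rantzer [11] calls the corresponding transfer functions positively dominated. The sufficiency half of Theorem 3.1 adapts his feedback theorem [11, Theorem 10]. The converse is in the spirit of converse small gain theorems, but the coupling that causes divergence must here be a constant nonnegative matrix.

The stronger condition $H^kF^{-1}\ge0$ for all $k$ is preserved under nesting, and in Sect. 4 we deduce monotonicity from it. In Sect. 5 we give a convergence criterion for chaotic two-stage methods that is exact for each individual system and needs no sign assumptions. It shows that the stronger condition is precisely what the chaotic version of the theorem of [9] requires.

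In Sect. 6 we apply these results to inner SOR iterations with $\omega>1$, which are never weak regular of either type. The classical argument by absolute values gives ranges of the form $\omega<2/(1+\rho)$, where $\rho$ is the point Jacobi spectral radius of $A$; see [2]. This bound tends to 1 as $A$ approaches a singular M-matrix. Our ranges depend only on the diagonal block. For five-point blocks with periodic or Neumann conditions, as specified in (13), the exact range ends at Young's optimal parameter, which can be arbitrarily close to 2.

## 2 Preliminaries

A splitting $M=F-G$, with $F$ nonsingular, is *convergent* if $\rho(F^{-1}G)<1$. Suppose $F^{-1}\ge0$. The splitting is then *regular* if $G\ge0$, *weak regular of the first type* if $F^{-1}G\ge0$, and *weak regular of the second type* if $GF^{-1}\ge0$. In [9], weak regular means of both types. The following facts are standard; see [2].

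**Lemma 2.1.**

(a) *A weak regular splitting of $M$, of either type, is convergent if and only if $M$ is nonsingular and $M^{-1}\ge0$.*

(b) *If $|X|\le Y$, then $\rho(X)\le\rho(Y)$. If also $\rho(Y)<1$, then $|(I-X)^{-1}|\le(I-Y)^{-1}$.*

(c) *If $Y\ge0$, then $Yv=\rho(Y)v$ for some $v\ge0$, $v\ne0$.*

Throughout, $N=N_1+N_2$. As in [9], $A=M-N_1-N_2$ is a *convergent regular composite splitting* if $M_1=M-N_2$ and $A=M_1-N_1$ are convergent regular splittings. By Lemma 2.1(a) and (b), this is equivalent to

$$M^{-1}\ge0,\qquad N_1\ge0,\qquad N_2\ge0,\qquad \rho(M^{-1}N)<1.$$

With a splitting $M=F-G$ we associate

$$W_k=H^kF^{-1}=F^{-1}(GF^{-1})^k,\qquad \Psi(z)=(F-zG)^{-1}=\sum_{k\ge0}z^kW_k.$$

The series has radius of convergence $1/\rho(H)$. The splitting is convergent if and only if $F-zG$ is nonsingular for $|z|\le1$. In that case $\sum_{k\ge m}W_k=H^mM^{-1}$ for $m\ge0$. Substituting $z^k=1+(z-1)\sum_{m=1}^kz^{m-1}$ gives

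$$\sum_{k\ge0}z^kW_k=M^{-1}+(z-1)\sum_{m\ge1}z^{m-1}H^mM^{-1}. \tag{4}$$

This holds for $|z|\le1$. If all $W_k\ge0$, it also holds for real $z>1$, with entries in $[0,\infty]$.

As in [9, Lemma 2.3], $p$ steps of a convergent inner iteration amount to one step with the induced splitting $M=F_p-G_p$, where $F_p^{-1}=(I-H^p)M^{-1}=\sum_{k<p}W_k$ and $F_p^{-1}G_p=H^p$. For this splitting,

$$\Psi_p(z)=(F_p-zG_p)^{-1}=(I-zH^p)^{-1}(I-H^p)M^{-1}=\sum_{k\ge0}z^{\lfloor k/p\rfloor}W_k. \tag{5}$$

The method (2) is well defined when $F_p-N_2$ is nonsingular, and its iteration matrix is then

$$T_p=(F_p-N_2)^{-1}(G_p+N_1).$$

The terms in the next definition are borrowed from control theory; cf. [11].

**Definition 2.2.** Let $M^{-1}\ge0$ and let $M=F-G$ be convergent. The *gain* of the splitting is the least $\gamma$ such that $|\Psi(z)|\le\gamma M^{-1}$ for $|z|\le1$, with $\gamma=\infty$ if there is no such number. The splitting is *dominated* if $\gamma=1$. It is *externally positive* if $W_k\ge0$ for all $k\ge0$.

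Since $\Psi(1)=M^{-1}$, we always have $\gamma\ge1$. By the maximum principle, (3) says that $M=F_p-G_p$ is dominated. The next lemma follows directly from the two expressions for $W_k$, from (5), and from the triangle inequality.

**Lemma 2.3.** *A convergent weak regular splitting of either type is externally positive. If $M=F-G$ is externally positive, then every $M=F_p-G_p$ is externally positive and dominated.*

## 3 Convergence of two-stage and nested iterations

We begin with one inner step. The case of $p$ steps is obtained by replacing $F,G$ with $F_p,G_p$.

**Theorem 3.1.** *Let $M^{-1}\ge0$, and let $M=F-G$ be a convergent splitting with gain $\gamma$.*

(a) *Let $A=M-N_1-N_2$ with $N_1,N_2\ge0$ and $\rho(M^{-1}N)<1/\gamma$. Put $M_T=F-N_2$ and $N_T=G+N_1$. Then $A=M_T-N_T$ is a convergent splitting, and*

$$|(M_T-zN_T)^{-1}|\le(\gamma^{-1}M-N)^{-1}\qquad\text{for } |z|\le1. \tag{6}$$

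*If $M=F-G$ is dominated, or externally positive, then $A=M_T-N_T$ has the same property.*

(b) *Let $1/\gamma<\sigma\le1$. There exist $q\ge2$ and a regular block Jacobi splitting $A=I_q\otimes M-N$ with $\rho((I_q\otimes M)^{-1}N)<\sigma$ such that the two-stage iteration matrix*

$$T=I_q\otimes H+(I_q\otimes F^{-1})N$$

*satisfies $\rho(T)>1$.*

*Proof.* (a) For $|z|\le1$ put $X(z)=\Psi(z)(N_2+zN_1)$. Then

$$M_T-zN_T=(F-zG)(I-X(z)),\qquad |X(z)|\le\gamma M^{-1}N.$$

By Lemma 2.1(b), $M_T-zN_T$ is nonsingular on the closed unit disc. Hence $M_T$ is nonsingular and $\rho(M_T^{-1}N_T)<1$. Moreover,

$$(M_T-zN_T)^{-1}=\sum_{m\ge0}\bigl(\Psi(z)(N_2+zN_1)\bigr)^m\Psi(z). \tag{7}$$

This series is majorized term by term by

$$\sum_{m\ge0}(\gamma M^{-1}N)^m\gamma M^{-1}=(\gamma^{-1}M-N)^{-1},$$

which proves (6). For $\gamma=1$ the bound is $A^{-1}$, so the new splitting is dominated. If all $W_k\ge0$, every term of (7) has nonnegative Taylor coefficients. So does the sum, since the convergence is uniform on the disc.

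(b) Since $\gamma>1/\sigma$, there is an entry $\psi=\Psi_{ij}$ whose modulus exceeds $\psi(1)/\sigma$ somewhere on the closed disc, and therefore somewhere on the unit circle. Put $f(z)=z\psi(z)$. By continuity, the open set

$$\{z:\ |z|<1,\ |f(z)|>\psi(1)/\sigma\}$$

is nonempty. Since $f(0)=0$ and $\psi(1)\ge0$, the function $f$ is not constant, and so the image of this set under $f$ is open. We can thus choose $z$ in the set such that the argument of $f(z)$ is a rational multiple of $2\pi$. Note that $z\ne0$. Put

$$c=1/|f(z)|,\qquad \zeta=|f(z)|/f(z).$$

Then $c\zeta f(z)=1$, $c\psi(1)<\sigma$, and $\zeta^q=1$ for some $q\ge2$.

Let $Z$ be the cyclic permutation matrix of order $q$, and set

$$N=c\,Z\otimes e_je_i^T,$$

where $e_i,e_j$ are coordinate vectors. This matrix is nonnegative, its diagonal blocks vanish, and

$$\rho((I_q\otimes M)^{-1}N)=c\,(M^{-1})_{ij}=c\psi(1)<\sigma.$$

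Choose $w\ne0$ with $Zw=\zeta w$. Then $T(w\otimes x)=w\otimes Sx$ for all $x$, where $S=H+c\zeta F^{-1}e_je_i^T$. The determinant formula for a rank one perturbation gives

$$\det(I-zS)=\det(I-zH)\,\bigl(1-c\zeta z\psi(z)\bigr)=0.$$

Thus $1/z$ is an eigenvalue of $S$, and hence of $T$, and $|1/z|>1$. $\square$

If $M$ is an M-matrix, so is the matrix $A$ constructed in (b). Divergence therefore occurs already for block Jacobi applied to a block circulant M-matrix. We can now characterize the admissible inner splittings.

**Theorem 3.2.** *Let $M^{-1}\ge0$, let $M=F-G$ be any splitting, and let $p\ge1$. The following are equivalent.*

(i) *For every $q\ge1$ and every convergent regular composite splitting $A=I_q\otimes M-N_1-N_2$, the two-stage method with $p$ steps of $M=F-G$ in each block is well defined and convergent.*

(ii) *$\rho(H)<1$ and (3) holds.*

*Proof.* Assume (ii). Then $I_q\otimes M=I_q\otimes F_p-I_q\otimes G_p$ is dominated, and Theorem 3.1(a) gives (i).

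Assume (i). For $q=1$ and $N_1=N_2=0$ the iteration matrix is $H^p$, so $\rho(H)<1$. If $M=F_p-G_p$ had gain greater than 1, Theorem 3.1(b) with $\sigma=1$ would contradict (i). $\square$

We call a splitting *safe* if these conditions hold for every $p\ge1$. A direct sum of dominated splittings is dominated. Convergence is therefore retained when the diagonal blocks differ and each uses its own safe splitting and its own fixed number of inner iterations.

By Lemma 2.3, when $M^{-1}\ge0$,

$$\text{weak regular of either type}\ \Longrightarrow\ \text{externally positive}\ \Longrightarrow\ \text{safe}.$$

In particular, the convergence statements of [9, Theorem 4.2 and Corollary 4.3] are special cases. Neither implication can be reversed. For the first, see Sect. 6. For the second, we have the following example.

**Example 3.3.** Define $F$, $G=FH$ and $M=F-G$ by

$$F^{-1}=\begin{bmatrix}-1&0&0\\8&1&0\\2&0&1\end{bmatrix},\qquad H=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad\text{so that}\quad M^{-1}=\begin{bmatrix}9&1&1\\10&1&1\\2&0&1\end{bmatrix}.$$

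The only negative entry of any $W_k$ is $(W_0)_{11}$. Hence (3) needs to be checked only in position $(1,1)$. That entry of $\Psi_p(z)$ is $-1+8z+2z^2$ for $p=1$, is $7+2z$ for $p=2$, and is $9$ for $p\ge3$. For $z=e^{\mathrm i\theta}$,

$$|-1+8z+2z^2|^2=81-8(1-\cos\theta)^2\le81.$$

The splitting is safe but not externally positive.

Safe splittings do retain a Perron-Frobenius property, which we use in Sect. 6.

**Lemma 3.4.** *If $M=F-G$ is safe, then $\rho(H)$ is an eigenvalue of $H$.*

*Proof.* We may assume $\rho=\rho(H)>0$. By the Jordan form, there is an integer $d\ge0$ such that, as $p\to\infty$,

$$H^pM^{-1}=p^d\rho^p\,(S_p+o(1)),\qquad S_p=\sum_\zeta\zeta^pC_\zeta.$$

The sum runs over the distinct $\zeta$ of modulus one for which $\rho\zeta$ is an eigenvalue. The matrices $C_\zeta$ are not all zero, and $S_p$ is real. From (3) and (5),

$$M^{-1}\ge\Psi_p(-1)=M^{-1}-2H^pM^{-1}+O(p^{2d}\rho^{2p}).$$

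Since $\rho<1$, the negative part of every entry of $S_p$ tends to zero.

Suppose that $1$ is not among the $\zeta$. Then the Cesàro means of $S_p$ tend to zero, and by the preceding observation so do those of $|S_p|$. But $C_\zeta$ is the limit of the Cesàro means of $\zeta^{-p}S_p$. All $C_\zeta$ therefore vanish, a contradiction. $\square$

In a *nested* method [9, Definition 4.6], the inner iteration for $M$ is itself a two-stage method based on a composite splitting of $M$, and so on for finitely many levels.

**Corollary 3.5.** *Suppose that the composite splitting at each level is convergent and regular, and that the innermost splitting is externally positive. Then the nested method converges for any fixed positive numbers of iterations at the various levels, and it induces an externally positive splitting of $A$.*

*Proof.* Proceed outward from the innermost level. Taking several steps preserves external positivity by Lemma 2.3. Passing to the next level preserves it by Theorem 3.1(a). $\square$

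## 4 Monotonicity

For externally positive inner splittings, the global iteration matrix can have negative entries. We therefore compare radii of convergence in place of the Frobenius vectors used in [9].

**Theorem 4.1.** *Let $A=M-N_1-N_2$ be a convergent regular composite splitting. Let $M=F-G=\tilde F-\tilde G$ be externally positive splittings with*

$$\tilde H^mM^{-1}\le H^mM^{-1}\qquad\text{for all } m\ge1. \tag{8}$$

*Then the corresponding global iteration matrices satisfy $\rho(\tilde T_p)\le\rho(T_p)<1$ for every $p\ge1$.*

*Proof.* The hypotheses pass to the splittings induced by $p$ steps, so we may take $p=1$. By Theorem 3.1(a), the Taylor series of $(M_T-zN_T)^{-1}$ has nonnegative coefficients, and its radius of convergence is $1/\rho(T_1)>1$.

Fix a real $z>1$ and evaluate all power series with entries in $[0,\infty]$, using $0\cdot\infty=0$. Since series of nonnegative terms may be rearranged, (7) remains valid in this sense. The same applies to the second splitting. By (4) and (8), $\tilde\Psi(z)\le\Psi(z)$. Hence the series (7) for the second splitting is finite whenever the one for the first is finite. Its radius of convergence is therefore at least as large. $\square$

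**Corollary 4.2.** *For a convergent regular composite outer splitting and an externally positive inner splitting, $\rho(T_p)$ is nonincreasing in $p$.*

*Proof.* The matrices $H^mM^{-1}=\sum_{k\ge m}W_k$ are nonincreasing in $m$. For $p'\ge p$, apply Theorem 4.1, with one inner step, to the splittings induced by $H^p$ and $H^{p'}$. $\square$

Together with Corollary 3.5, this extends [9, Corollary 5.2].

## 5 Dynamic and chaotic iteration

Let $M$, $F$ and $G$ be block diagonal with $q$ blocks, which need not be equal. We now let the number of inner iterations vary, and we allow outdated values in the outer right-hand side:

$$x_{k+1}^{(i)}=H_i^{p_{ik}}x_k^{(i)}+\sum_{l=0}^{p_{ik}-1}H_i^lF_i^{-1}\bigl(b+N_1y_{ik}^1+N_2y_{ik}^2\bigr)^{(i)},\qquad i=1,\dots,q. \tag{9}$$

The $j$th scalar component of $y_{ik}^\nu$ is the $j$th component of $x_s$, where $s=s(i,k,\nu,j)$. A *schedule* is a choice of the integers $p_{ik}$ and $s$ such that

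$$p_{ik}\ge0,\qquad \sum_kp_{ik}=\infty,\qquad 0\le s\le k+1,\qquad \lim_{k\to\infty}s(i,k,\nu,j)=\infty.$$

The delays need not be bounded. The schedule is *explicit* if $s\le k$ throughout. Taking $y_{ik}^1=x_k$ and $y_{ik}^2=x_{k+1}$ gives the general block algorithm [9, Algorithm 4.1].

When $\rho(H)<1$, define

$$\Gamma=\sum_{l\ge0}\bigl(|W_lN_1|+|W_lN_2|\bigr).$$

**Theorem 5.1.** *Let $A=M-N_1-N_2$ be real and nonsingular, and let $M=F-G$ be a convergent block diagonal splitting.*

(a) *If $\rho(\Gamma)<1$, then for every schedule and every $x_0$, (9) defines a unique sequence, and this sequence converges to $A^{-1}b$.*

(b) *If $\rho(\Gamma)\ge1$, there are an explicit schedule and an $x_0$ for which the sequence does not converge.*

For $G=0$ and $N_2=0$, the condition is $\rho(|M^{-1}N_1|)<1$, the criterion of Chazan and Miranker [4]. The proof of (b) extends their device of selecting old values according to signs. Matrices of $\ell^1$ norms such as $\Gamma$ play a similar role in the robust stability theory of Khammash and Pearson [8].

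*Proof.* Subtracting $A^{-1}b$ from all iterates, we may assume $b=0$.

(a) One step of (9) has the form $x_{k+1}=Ex_{k+1}+g$, where $g$ is known and $|E|\le\Gamma$. By Lemma 2.1(b), it determines $x_{k+1}$ uniquely.

Let $r$ be a scalar index in block $i$, and let $n=\sum_{k'<k}p_{ik'}$. Unwinding the $n$ inner steps performed on this block gives

$$(x_k)_r=(H^nx_0)_r+\sum_{l=0}^{n-1}\sum_{\nu=1}^2\sum_j(W_lN_\nu)_{rj}\,\xi_{l\nu j}. \tag{10}$$

Here $\xi_{l\nu j}$ is the value of component $j$ supplied to $N_\nu$ in the $(l+1)$st most recent inner step of the block. It equals $(x_s)_j$ for some $s\le k$.

Put $h=\sup_{n\ge0}|H^nx_0|$ and $a_k=\max_{s\le k}|x_s|$, both taken componentwise. By (10), $a_k\le h+\Gamma a_k$. Hence $a_k\le(I-\Gamma)^{-1}h$, and $a=\limsup_k|x_k|$ is finite.

As $k\to\infty$, we have $n\to\infty$. For each fixed $l$, the index of the outer step containing the $(l+1)$st most recent inner step also tends to infinity. Therefore $\limsup_k|\xi_{l\nu j}|\le a_j$. The $\xi_{l\nu j}$ are uniformly bounded and the series for $\Gamma$ converges, so (10) yields $a\le\Gamma a$. Since $\rho(\Gamma)<1$, it follows that $a=0$.

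(b) Choose $v\ge0$, $v\ne0$, with $\Gamma v\ge v$. We take all $p_{ik}=1$. Let $x_0=A^{-1}Fv$, and use only values of $x_0$ in the first step. Then $x_1=x_0-F^{-1}Ax_0=x_0-v$.

The schedule is built in rounds. After each round we will have, for every $j$, two values $a_j^+$ and $a_j^-$ taken by component $j$ during that round, such that

$$a^+-a^-\ge cv \tag{11}$$

for some $c>0$. The iterates $x_0,x_1$ form the initial round, with $c=1$.

Suppose that (11) holds, and let $0<\varepsilon<c$. The next round consists of one phase for each index $r$ and each sign $\pm$. A phase has some length $P\ge1$. In its $(l+1)$st last step, every block supplies to $N_\nu$, as component $j$, the value $a_j^\pm$ if $(W_lN_\nu)_{rj}\ge0$, and the value $a_j^\mp$ otherwise.

Apply (10) from the beginning of the phase. As $P\to\infty$, the final value of component $r$ tends to a limit $\lambda_r^\pm$ that does not depend on the vector at which the phase begins. By the choice of signs,

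$$\lambda_r^+-\lambda_r^-=\bigl(\Gamma(a^+-a^-)\bigr)_r\ge cv_r.$$

Choose the lengths of the phases one after another. If $v_r>0$, take $P$ so large that the final value is within $\varepsilon v_r/2$ of $\lambda_r^\pm$, and record that value for use as $a_r^\pm$ in the following round. If $v_r=0$, take $P=1$ and record the same value from this round for both signs. The recorded values satisfy (11) with $c-\varepsilon$ in place of $c$.

Use $\varepsilon=1/4,1/8,\dots$ in successive rounds. Each round reads only values from the preceding one, so we obtain an explicit schedule. If $v_j>0$, component $j$ varies by at least $v_j/2$ within every round, and so it does not converge. $\square$

**Corollary 5.2.** *Let $M^{-1}\ge0$, and let $M=F-G$ be a convergent block diagonal splitting. Then (9) converges for every convergent regular composite splitting $A=M-N_1-N_2$, every schedule and every $x_0$ if and only if $M=F-G$ is externally positive.*

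*Proof.* If all $W_l\ge0$, then $\Gamma=M^{-1}N$, and Theorem 5.1(a) applies. Otherwise there are indices $r,j$ such that

$$g=\sum_l|(W_l)_{rj}|>\sum_l(W_l)_{rj}=(M^{-1})_{rj}\ge0.$$

Take $N_1=g^{-1}e_je_r^T$ and $N_2=0$. Then $\rho(M^{-1}N)=(M^{-1})_{rj}/g<1$, while $\rho(\Gamma)=1$. Now apply Theorem 5.1(b). $\square$

No extra copies of $M$ are needed for this converse. The corollary extends the convergence statements of [9, Theorems 6.4 and 7.3], where the inner splitting is regular.

Theorem 5.1 also covers the H-splitting hypotheses of [6, 7]. Let $N_2=0$, and let $\langle\cdot\rangle$ denote the comparison matrix. Suppose that $\langle M\rangle-|N|$ is a nonsingular M-matrix and $\langle M\rangle=\langle F\rangle-|G|$. Ostrowski's inequality $|F^{-1}|\le\langle F\rangle^{-1}$ then gives $\Gamma\le\langle M\rangle^{-1}|N|$, so that $\rho(\Gamma)<1$.

For methods with more than two levels, and for varying $p_{ik}$ without delays, we have shown only that external positivity is sufficient. We do not know the exact conditions in those two cases.

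## 6 Over-relaxed inner iterations

In this section $M=D-L-U$ is a nonsingular M-matrix of order at least two. Here $D$ is diagonal, and $L,U\ge0$ are strictly lower and strictly upper triangular. Put $J=D^{-1}(L+U)$, so that $\rho(J)<1$. For $\omega>0$ the SOR splitting is

$$F=\omega^{-1}D-L,\qquad G=(\omega^{-1}-1)D+U.$$

It is regular, and hence externally positive, for $\omega\le1$. For $\omega>1$ it is not weak regular of either type, because the first diagonal entry of $F^{-1}G$ and the last diagonal entry of $GF^{-1}$ both equal $1-\omega$.

For $1<\omega<2$ put

$$\beta=\omega-1,\qquad \mu=\frac{2\sqrt\beta}{\omega},\qquad\text{so that}\quad\omega=\frac2{1+\sqrt{1-\mu^2}}.$$

The number $\mu$ increases with $\omega$. Young's parameter $\omega_b=2/(1+\sqrt{1-\rho(J)^2})$ corresponds to $\mu=\rho(J)$.

The matrix $M$ is *consistently ordered* if there are integers $\ell(i)$ such that $\ell(j)=\ell(i)+1$ whenever $i<j$ and one of $M_{ij},M_{ji}$ is nonzero. If, in addition, $J$ has real eigenvalues, then SOR converges for $0<\omega<2$; see [13].

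Let $u_k$ be the Chebyshev polynomials of the second kind, defined by $(1-2xt+t^2)^{-1}=\sum_ku_k(x)t^k$.

**Lemma 6.1.** *Let $M$ be consistently ordered.*

(a) *For $1<\omega<2$, all $W_k$ are nonnegative if and only if all $u_k(J/\mu)$ are nonnegative.*

(b) *If the SOR splitting is safe, then $\omega\le\omega_b$.*

*Proof.* For $t\ne0$ let $\Delta=\operatorname{diag}(t^{\ell(i)})$. Then $\Delta^{-1}t(L+U)\Delta=L+t^2U$, and so

$$F-t^2G=\omega^{-1}\Delta^{-1}D\bigl((1+\beta t^2)I-\omega tJ\bigr)\Delta. \tag{12}$$

For small $t\ne0$, inversion gives

$$\Psi(t^2)_{ij}=\frac{\omega}{D_{jj}}\,t^{\ell(j)-\ell(i)}\sum_{k\ge0}\beta^{k/2}\,u_k(J/\mu)_{ij}\,t^k.$$

Comparing coefficients proves (a).

For (b), suppose that the splitting is safe and $\omega>\omega_b$. If $M$ has order $n$, then $\det H=(1-\omega)^n$. Hence $0<\omega-1\le\rho(H)<1$. Thus $1<\omega<2$ and $\mu>\rho(J)$. By Lemma 3.4, $H$ has an eigenvalue $t^{-2}$ with $t>0$. By (12), $(1+\beta t^2)/(\omega t)$ is then an eigenvalue of $J$. This number is at least $2\sqrt\beta/\omega=\mu>\rho(J)$, which is impossible. $\square$

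The next theorem requires no assumption on the ordering. It permits some over-relaxation whenever each unknown is coupled in both directions to another unknown of its block.

**Theorem 6.2.** *Let $M$ be a nonsingular M-matrix, and put $\kappa=\min_i\max_{j\ne i}J_{ij}J_{ji}$. The SOR splitting is externally positive for*

$$0<\omega\le\frac2{1+\sqrt{1-\kappa}}.$$

*For matrices of order two, it is not safe for any larger $\omega$.*

*Proof.* Note that $\kappa\le\rho(J)^2<1$. In order two, $M$ is consistently ordered and $\kappa=\rho(J)^2$, so the last assertion follows from Lemma 6.1(b). For the first assertion we may assume $\omega>1$, and thus $0<\mu^2\le\kappa$.

The graph with edges $\{i,j\}$ such that $J_{ij}J_{ji}\ge\kappa$ has no isolated vertex. Choose a minimal set of these edges that covers all vertices. Each chosen edge has an endpoint on no other chosen edge, so the chosen edges form disjoint stars.

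Let $M_0=D-L_0-U_0$ retain the diagonal of $M$ and the entries belonging to the chosen edges, and let $J_0$ be its Jacobi matrix. Since $0\le J_0\le J$, the matrix $M_0$ is a nonsingular M-matrix. It is consistently ordered: assign $\ell=0$ to each center, and $\ell=-1$ or $\ell=1$ to a leaf according as it precedes or follows its center.

Let $X$ be the principal submatrix of $J_0/\mu$ for one star, with center $c$. Put $s=(\sum_jX_{cj}X_{jc})^{1/2}$. Then $s\ge1$, $X^3=s^2X$, and every diagonal entry of $X^2$ is at least 1. In particular $J_0$ has real eigenvalues, so SOR converges for $M_0$. Furthermore,

$$u_k(X)=\frac{u_k(s)}{s}X\quad(k\text{ odd}),\qquad u_k(X)=u_k(0)I+\frac{u_k(s)-u_k(0)}{s^2}X^2\quad(k\text{ even}).$$

We have $1=u_0(s)\le u_1(s)\le\cdots$, and $u_k(0)=\pm1$ for even $k$. A negative entry could therefore occur only on the diagonal, and only when $u_k(0)=-1$. In that case $k\ge2$, so $u_k(s)+1\ge u_2(s)+1=4s^2$, and the diagonal entries are at least 3. By Lemma 6.1(a), the SOR splitting of $M_0$ is externally positive.

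Finally, $M=M_0-(U-U_0)-(L-L_0)$ is a convergent regular composite splitting, by Lemma 2.1(a). Apply Theorem 3.1(a) with $N_1=U-U_0$, $N_2=L-L_0$, and the SOR splitting of $M_0$ as inner splitting. The resulting splitting of $M$ is externally positive, and it is the SOR splitting of $M$. $\square$

We now show that the necessary bound of Lemma 6.1(b) is attained on grids of arbitrary size. Let each of $K,K'$ be the transition matrix of the simple random walk either on a cycle of even length or on a path with at least two vertices. Consider

$$M=I-J,\qquad J=r\bigl(\alpha K\otimes I+(1-\alpha)I\otimes K'\bigr),\qquad 0<r<1,\quad 0\le\alpha\le1. \tag{13}$$

The unknowns may be arranged in any consistent order, for instance red-black. Up to a scalar factor, these matrices include the five-point discretizations of $-a\,\partial_x^2-a'\partial_y^2+c$ on a rectangle, with constants $a,a',c>0$. A cycle corresponds to periodic conditions with an even number of points, and a path to Neumann conditions imposed by reflection. Such blocks arise in plane relaxation for three-dimensional problems. The eigenvalues of $J$ are real, and $\rho(J)=r$.

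We need a positivity property of Chebyshev polynomials. For $\alpha=1/2$, it amounts to the nonnegativity of the creation rates of the Aztec diamond; see Cohn, Elkies and Propp [5, Sect. 1.3]. We include a short proof for all $\alpha$.

**Lemma 6.3.** *For $0\le\alpha\le1$ and $k\ge0$, the Laurent polynomial*

$$u_k\Bigl(\alpha\,\frac{\xi+\xi^{-1}}2+(1-\alpha)\,\frac{\eta+\eta^{-1}}2\Bigr)$$

*in $\xi,\eta$ has nonnegative coefficients.*

*Proof.* Let $\pi$ be the irreducible unitary representation of $SU(2)$ of dimension $k+1$. Its character is $\operatorname{tr}\pi(g)=u_k(\frac12\operatorname{tr}g)$. Put $g_a=\operatorname{diag}(e^{\mathrm ia},e^{-\mathrm ia})$. In a suitable orthonormal basis, $\pi(g_a)=\operatorname{diag}(e^{\mathrm ila})$, where $l=k,k-2,\dots,-k$.

Let $V$ be the real rotation through an angle $\theta$ with $\cos^2\theta=\alpha$. Then

$$\tfrac12\operatorname{tr}(g_aVg_bV^{-1})=\alpha\cos(a+b)+(1-\alpha)\cos(a-b).$$

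For $\xi=e^{\mathrm i(a+b)}$ and $\eta=e^{\mathrm i(a-b)}$, the polynomial in question therefore equals

$$\operatorname{tr}\bigl(\pi(g_a)\pi(V)\pi(g_b)\pi(V)^*\bigr)=\sum_{l,m}|\pi(V)_{lm}|^2\,\xi^{(l+m)/2}\eta^{(l-m)/2}.$$

The exponents are integers. The identity holds for all $|\xi|=|\eta|=1$, so it is an identity of Laurent polynomials. $\square$

**Theorem 6.4.** *For the matrices (13), consistently ordered, the following are equivalent.*

(i) *The SOR splitting is safe.*

(ii) *The SOR splitting is externally positive.*

(iii) *$0<\omega\le\omega_b=2/(1+\sqrt{1-r^2})$.*

*Proof.* By Lemma 2.3 and Lemma 6.1(b), (ii) implies (i) and (i) implies (iii). It remains to prove (ii) for $1<\omega\le\omega_b$, that is, for $0<\mu\le r$. The splitting is convergent because $J$ has real eigenvalues. Put $X=J/r$. By Lemma 6.1(a), it suffices to show that $u_k(sX)\ge0$ for all $k$ and all $s\ge1$. This property does not depend on the ordering.

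First let $s=1$. If both graphs are cycles, then $K=(Z+Z^{-1})/2$ and $K'=(Z'+Z'^{-1})/2$, with cyclic permutation matrices $Z,Z'$. Substituting the commuting permutation matrices $Z\otimes I$ and $I\otimes Z'$ for $\xi$ and $\eta$ in Lemma 6.3 gives $u_k(X)\ge0$.

A function on a path with $m+1$ vertices extends evenly to a cycle of length $2m$, and this extension intertwines the two transition matrices. If paths occur, we thus have $\hat X\Pi=\Pi X$, where $\hat X$ is the matrix for two cycles and $\Pi$ is the extension matrix. The rows of $\Pi$ are coordinate vectors, and every coordinate vector occurs. From $\Pi u_k(X)=u_k(\hat X)\Pi\ge0$ we again obtain $u_k(X)\ge0$.

Now let $s\ge1$. Differentiating the generating function of the $u_k$ gives

$$\frac{d}{ds}u_k(sX)=2X\sum_{l=0}^{k-1}u_l(sX)\,u_{k-1-l}(sX).$$

Since $X\ge0$ and $u_0=1$, induction on $k$ shows that $u_k(sX)\ge u_k(X)\ge0$. $\square$

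Our last result shows that, within this range, Young's parameter is also the best choice for the global iteration.

**Corollary 6.5.** *Let $A=M-N_1-N_2$ be a convergent regular composite splitting, where $M$ is block diagonal with consistently ordered blocks $M_i$ of the form (13). In block $i$ use inner SOR with $0<\omega_i\le\omega_b(M_i)$. Then (9) converges for every schedule. Moreover, $\rho(T_p)$ is nonincreasing in $p$ and in each $\omega_i$ over this range.*

*Proof.* Convergence and monotonicity in $p$ follow from Theorem 6.4 and Corollaries 5.2 and 4.2.

For the remaining claim, consider one block, omit its index, and let $0<\omega<\tilde\omega\le\omega_b$. Put $\delta=\omega^{-1}-\tilde\omega^{-1}>0$. Then $\Psi(z)^{-1}-\tilde\Psi(z)^{-1}=(1-z)\delta D$, and hence

$$\tilde\Psi(z)-\Psi(z)=(1-z)\,\delta\,\tilde\Psi(z)D\Psi(z).$$

By (4), for $|z|<1$,

$$\sum_{m\ge1}z^{m-1}(H^m-\tilde H^m)M^{-1}=\delta\,\tilde\Psi(z)D\Psi(z).$$

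The right side has nonnegative Taylor coefficients by Theorem 6.4. Thus (8) holds for this block, and it holds with equality for the others. Theorem 4.1 completes the proof. $\square$

For the blocks (13), passing from $\omega=1$, the largest value allowed by weak regularity, to $\omega=\omega_b$ reduces $\rho(H)$ from $r^2$ to $\omega_b-1$; see [13]. As $r\to1$, the gap $1-\rho(H)$ thereby improves from order $1-r$ to order $\sqrt{1-r}$.

The boundary conditions matter in Theorem 6.4. For the five-point Dirichlet Laplacian on a square grid with at least two points in each direction, the diagonal entry of $J^2$ at a corner is $1/8$. The inequality $u_2(J/\mu)\ge0$ then forces $\mu^2\le1/2$, so external positivity requires $\omega\le4-2\sqrt2$. Theorem 6.2 applies to these blocks, but we have not determined their exact range.
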